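# GLOBALLY LIPSCHITZ LOSSES FOR MULTI-PARAMETER MODULE APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Multi-parameter Module Approximation (MMA) summarises a filtration by matching persistence bars across a family of lines. Losses built on its summands were recently shown to be locally Lipschitz for two parameters at filtrations without ties, and subgradient descent was shown to converge provided the order of the cells never changes. These hypotheses exclude the usual filtrations of images.

In this article, we remove them. We first determine, up to a set of codimension two, exactly where the two-parameter vineyard MMA jumps. We then randomise the matching while keeping every bar exact. For any number of parameters, the expected loss is definable and locally Lipschitz *everywhere*, it agrees with the original loss at points of continuity of MMA once the noise is small, and stochastic gradient descent converges without any genericity assumption. Finally, we prove that no deterministic bijective matching is continuous, and that the leading term of our Lipschitz constant is optimal up to an absolute factor.

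## 1 INTRODUCTION

Topological Data Analysis (TDA) describes data through the components, loops and cavities of the sublevel sets of a filtration. Single-parameter persistent homology (PH) can serve as a training objective because its losses are definable and locally Lipschitz, which makes stochastic subgradient descent converge (Davis et al., 2020; Carrière et al., 2021). With several parameters, the MMA of Loiseaux et al. (2025) plays the role of the barcode. It computes a barcode on each line of a finite set $L$ and groups the bars into summands.

Anonymous (2026), hereafter [A], studies losses $\mathcal L=E\circ\mathrm{vec}\circ\mathrm{MMA}_L\circ\Phi$, where $\Phi$ maps parameters $x\in\mathbb R^d$ to bifiltrations. Let $\Omega$ be the set of filtrations in which no two cells tie on a line of $L$. The main result [A, Thm. 12] states that $\mathcal L$ is definable, that it is locally Lipschitz where $\Phi(x)\in\Omega$, and that it obeys a Lipschitz bound along certain short segments. These segments must cross ties one at a time, with at most one transposition of cells between consecutive lines. Convergence follows when $\Phi(\mathbb R^d)\subseteq\Omega$ [A, Cor. 13].

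**Challenges.** Two problems remain. The first, left open in [A], is to **describe where these guarantees fail**. The second is to **obtain a guarantee that applies to training**. The condition $\Phi(\mathbb R^d)\subseteq\Omega$ freezes the order of the cells on every line. Moreover, when a filtration is extended from pixels by maxima, as in the experiments of [A], each edge ties with one of its vertices on every line. Such a filtration never lies in $\Omega$.

**Contributions.** We prove three groups of results.

1. **Jumps of MMA.** For any number of parameters, the vineyard MMA is locally 1-Lipschitz on an explicit open set, which contains all the segments allowed in [A] (Theorem 4). For two parameters and Betti numbers at most one, we give a necessary and sufficient condition for a jump, valid outside codimension two (Theorem 6).
2. **A guarantee without genericity.** We construct a random matching, with noise level $\eta$, whose law is globally Lipschitz (Theorem 9). Our main result, Theorem 10, contains [A, Thm. 12] and extends its conclusions, for the expected loss, to all parameters and all pairs of parameters. Convergence then holds for every definable, locally Lipschitz $\Phi$ (Corollary 11).
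3. **Optimality.** The construction uses randomness, and it relaxes compatibility of the matching by $O(\eta)$. Both are necessary (Proposition 12). For $p$ inputs, the order $\sqrt p/\eta$ of its Lipschitz constant cannot be improved (Theorem 13).

**Related work.** Global convergence guarantees are known for stable multi-parameter descriptors such as signed measures and landscapes (Scoccola et al., 2024; Mukherjee et al., 2026). They do not cover MMA, whose stability bound requires suitably chosen matchings and has an additive error equal to the line spacing (Loiseaux et al., 2025, Prop. 4). For zigzag persistence, Ferrari et al. (2026) obtain Lipschitz continuity outside a null set, as [A] does for MMA.

Instabilities of particular matchings appear in Loiseaux et al. (2025) and Hickok (2022). Their cause is monodromy around double points of persistence diagrams, studied by Cerri et al. (2019) and Giunti & Munch (2026). Chambers et al. (2026) identify double ties as its only local source for distance functions to plane curves. Sections 3.1 and 4 build on these ideas.

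Our construction combines two earlier devices. Bendich et al. (2020) stabilise outputs of PH by averaging over perturbed inputs. Munch et al. (2015) choose a grouping from perturbed diagram points and apply it to the unperturbed ones. We also use the score-function gradient (Williams, 1992) and avoid null sets through absolute continuity, as in Bianchi et al. (2022). The square-root law is analogous to that of Kindler et al. (2008) for rounding.

## 2 BACKGROUND

Throughout, $\mathcal K$ is a finite simplicial or cubical complex, and homology is taken over a fixed field in a fixed set of degrees. We write $\mathrm{Fil}_n(\mathcal K)$ for the convex set of monotone maps $\mathcal K\to\mathbb R^n$. Norms are supremum norms unless indicated.

**Orders and transport.** An *order* is a total order on $\mathcal K$ in which faces come first. It *sorts* $u\in\mathrm{Fil}_1(\mathcal K)$ if $u$ is nondecreasing along it. An order $\pi$ has a set $P(\pi)$ of persistence pairs $(\sigma,\tau)$, with $\tau=\infty$ for essential classes. The *type* of a pair records its degree and whether $\tau=\infty$. The number of pairs of each type depends only on $\mathcal K$, and $m$ denotes their total.

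Let an order $\pi'$ differ from $\pi$ by transposing two adjacent cells. Then either $P(\pi')=P(\pi)$, or the two cells have equal dimension and $P(\pi')$ is obtained by exchanging them (Cohen-Steiner et al., 2006). The *transport* $P(\pi)\to P(\pi')$ is the identity in the first case and this exchange otherwise.

**Barcodes.** If $\pi$ sorts $u$, the *barcode* $\mathcal B(u)$ is the multiset of bars $(u(\sigma),u(\tau))$, $(\sigma,\tau)\in P(\pi)$, with their types. As in [A], bars of length zero are kept.

**Lemma 1** (Cohen-Steiner et al., 2006). *Two orders that sort $u$ are joined by transpositions through orders that sort $u$, and transport along these preserves bars. For all $u,u'$, some type-preserving bijection $\mathcal B(u)\to\mathcal B(u')$ moves every endpoint by at most $\|u-u'\|$.*

**Multi-parameter Module Approximation.** Let $L=(l_1,\dots,l_N)$ be diagonal lines with basepoints $c_j\in\mathbb R^{n-1}\times\{0\}$, and let $c(t)$, $t\in[1,N]$, interpolate the $c_j$ linearly. For $f\in\mathrm{Fil}_n(\mathcal K)$ put
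$$f^t(\sigma)=\max_k\big(f(\sigma)_k-c(t)_k\big).$$
When $n=2$ we identify the basepoints with real numbers $c_1<\dots<c_N$.

An *array* is an $m\times N$ table of bars in which each row has a fixed type. Its finite endpoints form a vector of $\mathbb R^M$, with $M\le N|\mathcal K|$. A row represents one summand, and an endpoint $e$ in column $j$ represents the corner $c_j+e\mathbf 1$. The summand is supported on the union of the rectangles spanned by its birth and death corners.

The distance $d_{\mathcal C}(S,S')$ is the minimum of $\|S-S'\|$ over type-preserving permutations of the rows. It dominates the interleaving distance $d_I$ [A, Lem. 24]. An array is *$\eta$-compatible* if successive births, and successive finite deaths, in each row satisfy
$$\min_k(c_j-c_{j+1})_k-\eta\ \le\ e_{j+1}-e_j\ \le\ \max_k(c_j-c_{j+1})_k+\eta. \tag{1}$$
For $\eta=0$ this is the usual *compatibility*: matched corners are not strictly comparable.

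**Matching rules.** A *rule* assigns to each $f$ a *chart*, that is, an $m\times N$ table whose $j$-th column lists, by type, the pairs of an order sorting $f^j$. Evaluating column $j$ with $f^j$ gives the array $\mathrm{MMA}_L(f)$. For a fixed chart, this evaluation is 1-Lipschitz in $f$. All matchings in this article are thus bijective, as vineyard matchings are. A rule is *semiaffine* if each chart is used on a semiaffine set. The rule of [A] is semiaffine, being constant on finitely many semiaffine blocks [A, §3.1].

The *sweep rule* runs the vineyard algorithm along $t\mapsto f^t$. Cut $[1,N]$ at the integers and wherever the preorder induced by $f^t$ changes. On each piece, sort $f^t$ and break ties by a fixed order. At each cut, pass to the next order by bubble sort and transport the pairs. This yields $m$ continuous paths of bars, the *vines*, whose values at the integers are the rows.

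The sweep rule is compatible, since on $[j,j+1]$ every endpoint moves with a slope $(c_j-c_{j+1})_k$. It is semiaffine, since its chart is determined by a sequence of preorders of bounded length, which is described by a first-order formula in affine inequalities. At filtrations of $\Omega$ satisfying [A, Assumption 9], it performs the unique transposition, if any, between consecutive lines, and so gives the descriptor of [A].

**Optimization of tame functions.** We fix an o-minimal structure on the real field. We use that first-order formulas in affine inequalities define semiaffine sets, and that a definable map is $C^1$ on an open dense set of full measure (van den Dries, 1998).

**Proposition 2** (Davis et al., 2020, Cor. 5.9). *Let $H\colon\mathbb R^d\to\mathbb R$ be definable and locally Lipschitz, and let $x_{\nu+1}=x_\nu-\alpha_\nu(y_\nu+\xi_\nu)$, with $y_\nu$ a Clarke subgradient at $x_\nu$. Assume that $\alpha_\nu>0$, $\sum\alpha_\nu=\infty$, $\sum\alpha_\nu^2<\infty$, and that the iterates are almost surely bounded. Assume that, given the past, $\xi_\nu$ is centred, with second moment at most a locally bounded function of $x_\nu$. Then almost surely every limit point is Clarke critical and $H(x_\nu)$ converges.*

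## 3 A GLOBAL DIFFERENTIABLE FRAMEWORK FOR MMA

We first locate the jumps of the deterministic descriptor (Section 3.1). We then remove them by randomising the matching (Section 3.2), and pass to losses (Section 3.3). Proofs are in Appendix A.

### 3.1 Jumps of MMA

In this subsection we use the sweep rule.

**Definition 3.** A filtration $u\in\mathrm{Fil}_1(\mathcal K)$ is **untwisted** if transport is the identity around every closed chain of transpositions through orders that sort $u$. We write $\mathcal U$ for the set of $f\in\mathrm{Fil}_n(\mathcal K)$ such that $f^t$ is untwisted for all $t\in[1,N]$.

**Theorem 4.** *For every $n$, the following hold.*

*(a) The set $\mathcal U$ is open in $\mathrm{Fil}_n(\mathcal K)$, and $\mathrm{MMA}_L$ is 1-Lipschitz for $d_{\mathcal C}$ on every convex subset of $\mathcal U$.*

*(b) The complement of $\mathcal U$ lies in finitely many hyperplanes, and $f\in\mathcal U$ whenever no $\mathcal B(f^t)$ has a repeated bar.*

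*(c) If $n=2$, every segment satisfying [A, Assumptions 6, 8 and 9] lies in $\mathcal U$.*

Thus any number of transpositions between lines is harmless, and a jump requires two vines to meet. Whether it then occurs depends on a parity.

**Definition 5.** A time $t$ is a **simple collision** of $f$ if the only ties of $f^t$ are $f^t(\sigma_1)=f^t(\sigma_2)$ and $f^t(\tau_1)=f^t(\tau_2)$, and these cells are the births and deaths of a repeated bar. Exactly four orders then sort $f^t$. The collision is **odd** if $(\sigma_1,\tau_1)$ is a pair in one or three of them.

Number the vines of $f$. Each odd collision determines a transposition, that of the two vines that meet. Let $\mu_j(f)$ be the composite, in chronological order, of the transpositions at times in $(j,j+1)$.

**Theorem 6.** *Let $n=2$, and let $\dim H_q(\mathcal K)\le1$ in the degrees considered. The following holds for every $f\in\mathrm{Fil}_2(\mathcal K)$ outside finitely many affine subspaces of codimension two. Bars are repeated only at finitely many non-integer times, all of them simple collisions. If every $\mu_j(f)$ is the identity, then $\mathrm{MMA}_L$ is 1-Lipschitz for $d_{\mathcal C}$ near $f$. Otherwise it is discontinuous at $f$.*

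### 3.2 Global Lipschitz continuity of randomised MMA

From now on, $n$ is arbitrary and the rule is any semiaffine rule. We fix a semiaffine 1-Lipschitz map $\Psi\colon\mathbb R^p\to\mathrm{Fil}_n(\mathcal K)$ and put $T=\mathrm{MMA}_L\circ\Psi$. For images, $\Psi$ extends pixel values by maxima. For the general setting of [A], take $p=n|\mathcal K|$ and $\Psi(a)(\tau)=\max_{\sigma\subseteq\tau}a(\sigma)$, which fixes every filtration.

Let $\Gamma$ be the finite group that rearranges each column of an array separately, preserving types. For $v\in\mathbb R^p$ and an array $Y$, let $\vartheta(v,Y)\in\Gamma$ bring each column of $Y$ as close as possible to the same column of $T(v)$. Among optimal choices we make $\vartheta(v,Y)Y$ lexicographically smallest, and break any remaining tie by a fixed enumeration of $\Gamma$.

**Definition 7.** Let $Z\in\mathbb R^p$ and $Z'\in\mathbb R^M$ have independent coordinates with density $\varphi(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. For $\eta>0$ and $a\in\mathbb R^p$, the **randomised MMA** is
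$$S_\eta(a)=\theta X,\qquad X=T(a),\qquad \theta=\vartheta(a+\eta Z,\ X+\eta Z').$$

The exact bars of $\Psi(a)$ are thus grouped according to the matching of a perturbed filtration. One sample takes two runs of the rule and $N$ bottleneck assignments, which need polynomial time.

**Proposition 8.** *Almost surely, the following hold.*

*(a) The columns of $S_\eta(a)$ are the barcodes of $\Psi(a)$, and $\|S_\eta(a)-T(a+\eta Z)\|\le3\eta$. If the rule is compatible, $S_\eta(a)$ is $6\eta$-compatible.*

*(b) If $T$ is $d_{\mathcal C}$-continuous on the closed $\eta$-ball around $a$, then $d_{\mathcal C}(S_\eta(a),T(a))\le4\eta$. This distance is zero if, in addition, distinct bars of equal type on each line are more than $4\eta$ apart.*

*(c) If $T$ is $d_{\mathcal C}$-continuous at $a$, then $d_{\mathcal C}(S_\eta(a),T(a))=0$ for all $\eta$ below a positive threshold depending on $a$.*

Since $T$ is semiaffine, (c) applies to every $a$ outside finitely many hyperplanes.

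**Theorem 9.** *For all $a,a'\in\mathbb R^p$, the arrays $S_\eta(a)$ and $S_\eta(a')$ can be coupled so that, for every $R>0$,*
$$\mathbb E\min\big\{d_{\mathcal C}(S_\eta(a),S_\eta(a')),\,R\big\}\le\Big(1+10\sqrt M+\frac{2R\sqrt p}{\eta}\Big)\|a-a'\|.$$

If both filtrations take values in a common cube of side $R$, the truncation has no effect. We then obtain a stability bound for $d_{\mathcal C}$ and $d_I$ with no additive error.

### 3.3 From randomised MMA to a differentiable loss

Let $F\colon\mathbb R^M\to\mathbb R$ be invariant under type-preserving row permutations, and let $\Phi\colon\mathbb R^d\to\mathbb R^p$. Put $X(x)=T(\Phi(x))$ and
$$\mathcal L(x)=F(X(x)),\qquad \mathcal L_\eta(x)=\mathbb E\,F\big(S_\eta(\Phi(x))\big).$$
Conditions (1)–(3) of [A, Thm. 12] imply that $\Phi$ and $F=E\circ\mathrm{vec}$ are definable and locally Lipschitz. We assume nothing more.

Let $\lambda(z)=4z/(1-z^2)$, applied coordinatewise, and let $J(x)$ be the Jacobian of $x\mapsto(\Phi(x),X(x))$. One sample of Definition 7 gives the vector
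$$\widehat\nabla(x)=\nabla_x\big[F(\theta X(x))\big]+\frac{F(\theta X(x))-F(X(x))}{\eta}\,J(x)^{\!\top}\lambda(Z,Z'), \tag{2}$$
where $\theta$ is held fixed in the first term. The second term vanishes whenever the sampled descriptor equals the deterministic one.

**Theorem 10.** *Let $\Phi$ and $F$ be definable and locally Lipschitz. For every $n$, every semiaffine rule and every $\eta>0$, the functions $\mathcal L$ and $\mathcal L_\eta$ are definable, and the following hold.*

*(i) $\mathcal L_\eta$ is locally Lipschitz on all of $\mathbb R^d$.*

*(ii) Let $x,x'$ be arbitrary. Let $F$ be $\Lambda$-Lipschitz, with oscillation at most $B$, on a ball centred at $0$ that contains $X(x)$ and $X(x')$. Then*
$$|\mathcal L_\eta(x)-\mathcal L_\eta(x')|\le\Big(\Lambda\big(1+10\sqrt M\big)+\frac{2B\sqrt p}{\eta}\Big)\|\Phi(x)-\Phi(x')\|.$$

*(iii) On an open dense set $G\subseteq\mathbb R^d$ of full measure, $\mathcal L$ and $\mathcal L_\eta$ are $C^1$ and $\mathbb E\widehat\nabla=\nabla\mathcal L_\eta$. Moreover, $\mathbb E\|\widehat\nabla\|^2$ is bounded on bounded subsets of $G$.*

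*(iv) If $T$ is $d_{\mathcal C}$-continuous at $\Phi(x)$, then $\mathcal L_\eta(x)=\mathcal L(x)$ for all small $\eta$.*

*(v) For the sweep rule, $\mathcal L$ itself is locally Lipschitz wherever $\Psi\Phi(x)\in\mathcal U$. With $\Lambda$ as in (ii), $|\mathcal L(x)-\mathcal L(x')|\le\Lambda\|\Phi(x)-\Phi(x')\|$ whenever $[\Psi\Phi(x),\Psi\Phi(x')]\subseteq\mathcal U$.*

This contains [A, Thm. 12]. Its second item follows from (v) and Theorem 4(c). For its first item, use the rule of [A]. Near a point of $\Omega$ the chart is constant and the bars are distinct, so Proposition 8(b) gives $\mathcal L=\mathcal L_\eta$ near $x$ for small $\eta$, and (i) applies.

**Corollary 11.** *In the setting of Theorem 10, let $x_1\in G$ and*
$$x_{\nu+1}=x_\nu-\alpha_\nu\big(\widehat\nabla(x_\nu)+\xi_\nu\big),$$
*with a fresh sample at each step. The $\xi_\nu$ are independent of the samples, i.i.d. and centred, with a density and a finite variance, which may be arbitrarily small. Assume that the steps are as in Proposition 2 and that the iterates are almost surely bounded. Then almost surely all iterates lie in $G$, every limit point is Clarke critical for $\mathcal L_\eta$, and $\mathcal L_\eta(x_\nu)$ converges.*

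The same proof covers finite sums of such losses and of other definable, locally Lipschitz terms. The area losses of [A] are semialgebraic and Lipschitz [A, Prop. 31]. Theorem 10 therefore applies to the image model of [A], for each latent code and conditioning map, at every value of the network weights.

## 4 SHARPNESS

### 4.1 Model

Let $n=2$ and $N\ge2$, and normalise so that $c_1=-1$ and $c_N=1$. We work in degree one. The complex $\mathcal K_1$ consists of two triangles $\tau_1,\tau_2$ glued along an edge $\sigma_1$. Let $\sigma_2$ be another edge of $\tau_2$. The remaining three edges form a spanning tree.

If $\gamma_i$ is the cycle that $\sigma_i$ closes in this tree, then $\partial\tau_1=\pm\gamma_1$ and $\partial\tau_2=\pm\gamma_1\pm\gamma_2$. When the tree comes first, the pairs are therefore $(\sigma_1,\tau_1)$ and $(\sigma_2,\tau_2)$, unless both $\sigma_2$ precedes $\sigma_1$ and $\tau_2$ precedes $\tau_1$.

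For $h\in[1,2]$, $s\in[-1,1]$ and $r\in[0,2]$, give the tree the value $(-1,0)$ and set
$$f(\sigma_1)=(-1,h+s),\quad f(\sigma_2)=(-1,h),\quad f(\tau_1)=(-1,6),\quad f(\tau_2)=(6+r,4).$$
On the line with basepoint $c\in[-1,1]$, the barcode is
$$\begin{cases}\{(h+s,\ 6+r-c),\ (h,\ 6)\}&\text{if }s>0\text{ and }c>r,\\ \{(h+s,\ 6),\ (h,\ 6+r-c)\}&\text{otherwise.}\end{cases} \tag{3}$$

### 4.2 Lower bounds

The first result shows that neither the randomness nor the relaxed compatibility can be dispensed with.

**Proposition 12.** *On $\mathcal K_1$, the following hold.*

*(a) For every rule, compatible or not, there are filtrations $f_\nu\to f$ with $d_{\mathcal C}(\mathrm{MMA}_L(f_\nu),\mathrm{MMA}_L(f))>1/2$.*

*(b) Let $A_1\ge A_2$ be the areas of the two summands, and let $w_1>0$, $\alpha\ge0$. For every compatible grouping of the bars, deterministic or random, the expected value of $-w_1A_1+\alpha A_2$ is discontinuous in the filtration.*

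After the rescaling $y\mapsto(y+\mathbf 1)/10$, the function in (b) is, on our example, the degree-one term for hollow objects in [A, Eq. (5)]. That loss is therefore discontinuous.

The second result allows any random descriptor, even one that only approximates the bars. Let $\mathcal K_k$ be the disjoint union of $k$ copies of $\mathcal K_1$, so that $|\mathcal K_k|=11k$.

**Theorem 13.** *Let $0<\eta\le1/(20k)$. For each $f\in\mathrm{Fil}_2(\mathcal K_k)$, let $S(f)$ be a random $\eta$-compatible array whose columns can be matched bijectively to the barcodes of $f$ within $\eta$. Then there is a semiaffine, row-invariant, $2k$-Lipschitz function $F\colon\mathbb R^M\to[0,1]$ such that $f\mapsto\mathbb EF(S(f))$ has Lipschitz constant at least $\sqrt k/(12\eta)$.*

For the sweep rule, $S_{\eta/6}$ is such an array, with $p=22k$. For all such $F$, Theorem 10(ii) gives the constant $12\sqrt{22k}/\eta$ plus a term independent of $\eta$. Its leading term as $\eta\to0$ is therefore optimal up to an absolute factor.

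## 5 CONCLUSIONS

MMA losses can jump where vines collide, and no deterministic bijective matching makes the descriptor continuous. Randomising only the matching gives definable losses that are locally Lipschitz everywhere, with unbiased gradients and a convergence guarantee that covers images.

This guarantee concerns $\mathcal L_\eta$ for a fixed $\eta$, and we do not treat $\eta\to0$ during training. We have run no experiments, and the variance of (2) may be large for large images. It also remains open whether the term $\sqrt M$ in Theorem 9 can be removed.

## A PROOFS

### A.1 Preliminaries

*Proof of Lemma 1.* Bubble sort from $\pi$ to $\pi'$ transposes only cells on which the two orders disagree. If both sort $u$, such cells are tied and neither is a face of the other. This gives the first claim. For the second, cut $[u,u']$ into finitely many pieces, each sorted by one order. On a piece, endpoints move by at most its length, and at the cuts we apply the first claim. □

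The next lemma is a standard fact on continuous selections (compare Hager, 1979).

**Lemma 14.** *Let $h$ be a continuous map from a convex subset of a normed space to a pseudometric space. If $h$ agrees at each point with one of finitely many 1-Lipschitz maps $h_i$ on that set, then $h$ is 1-Lipschitz.*

*Proof.* Near a point $a$, continuity forces $h$ to use only those $h_i$ with $\mathrm{dist}(h_i(a),h(a))=0$. Hence $\mathrm{dist}(h(a'),h(a))\le\|a'-a\|$ for $a'$ in a neighbourhood of $a$. By compactness, any segment can be cut into pieces, each lying in such a neighbourhood of one of its points. Sum over the pieces. □

### A.2 Proofs of Section 3.1

We use repeatedly that, if $u'$ is close enough to $u$, every order that sorts $u'$ also sorts $u$.

*Proof of Theorem 4.* (a) Let $f\in\mathcal U$. For each $t$, choose a ball $V$ around $f^t$ in $\mathrm{Fil}_1(\mathcal K)$ such that every order sorting an element of $V$ sorts $f^t$. All elements of $V$ are then untwisted. Since $f^t$ is untwisted, the pairs of all orders sorting $f^t$ can be labelled by $1,\dots,m$ so that transport preserves labels. For $u\in V$, the bar $\beta_i(u)$ with label $i$ does not depend on the order sorting $u$, by Lemma 1. It is continuous in $u$, hence 1-Lipschitz by Lemma 14.

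By compactness, there are times $1=t_0<\dots<t_r=N$, balls $V_1,\dots,V_r$ of this kind, and a ball $W$ around $f$ such that $g^t\in V_\nu$ for $g\in W$ and $t\in[t_{\nu-1},t_\nu]$. In particular $W\subseteq\mathcal U$. Shrink $W$ so that every order sorting $g^{t_\nu}$ sorts $f^{t_\nu}$.

The orders sorting $f^{t_\nu}$ are connected by transpositions and carry the labellings of both $V_\nu$ and $V_{\nu+1}$. After renumbering inductively, these two labellings agree on them. The sweep of every $g\in W$ then preserves labels, so the rows of $\mathrm{MMA}_L(g)$ are $(\beta_i(g^j))_j$. Thus $\mathrm{MMA}_L$ is 1-Lipschitz on $W$, and hence on convex subsets of $\mathcal U$.

(b) Transport around a closed chain preserves bars, so it is the identity when no bar is repeated. It is also the identity when at most one pair of cells is tied, since there are then at most two orders. So if $f\notin\mathcal U$, some $f^t$ has two distinct tied pairs. A tie gives an equation
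$$f(\sigma)_k-f(\tau)_{k'}=c(t)_k-c(t)_{k'}.$$
For two distinct pairs the left sides are linearly independent forms in $f$. As $t$ ranges over $[j,j+1]$, the right sides stay on a line of $\mathbb R^2$. This confines $f$ to one of finitely many hyperplanes.

(c) The assumptions give three facts:

- The endpoints, and all but finitely many points of the segment, lie in $\Omega$.
- Each remaining point has a single tied pair, on a single line of $L$, and this line is not $l_1$.
- At points of $\Omega$, at most one pair changes order between consecutive lines.

It suffices to show that, for $h$ on the segment, no $h^t$ has two tied pairs. Suppose otherwise. Then $t\in(j,j+1)$ for some $j$. As a function of the basepoint, the difference of the values of two cells is constant, then strictly monotone on a possibly empty interval, then constant. A pair tied at $t$ but at neither $j$ nor $j+1$ therefore changes order between $l_j$ and $l_{j+1}$, for $h$ and for all nearby filtrations. At most one pair does this, and at most one pair is tied on a line. So we have one pair of each kind.

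The second pair $\{\sigma,\tau\}$ is tied on a nondegenerate interval but not on $l_1$. Hence $t$ lies in the last constant part, and the pair is tied at all later times. It follows that $j+1=N$, and that near $h$ the difference on $l_N$ is the affine function $h(\sigma)_2-h(\tau)_2$. This function has an isolated zero at an interior point of the segment, so it changes sign there, while the difference on $l_{N-1}$ does not. On one side of $h$, both pairs therefore change order between $l_{N-1}$ and $l_N$. This is a contradiction. □

*Proof of Theorem 6.* Put $\zeta(\rho,\rho')=f(\rho)_1-f(\rho')_2$, allowing $\rho=\rho'$. Consider all hyperplanes on which two cells share a coordinate, or some $\zeta$ equals some $c_j$, or two different $\zeta$'s coincide. We exclude their pairwise intersections, so $f$ lies on at most one of them.

Two cells $\rho,\rho'$ tied at the basepoint $c$ either share a coordinate or satisfy $c\in\{\zeta(\rho,\rho'),\zeta(\rho',\rho)\}$. The value of a cell $\rho$ changes slope only at $c=\zeta(\rho,\rho)$.

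Suppose that a bar is repeated at $c$. It is finite by the assumption on $H_q(\mathcal K)$, so it involves four distinct cells, with ties $\{\sigma_1,\sigma_2\}$ and $\{\tau_1,\tau_2\}$. There are two cases.

1. *Neither pair shares a coordinate.* After renaming, $c=\zeta(\sigma_1,\sigma_2)=\zeta(\tau_1,\tau_2)$. The second equality defines the hyperplane $H$ containing $f$, and $H$ determines the two ordered pairs. Hence no two cells share a coordinate, $c$ differs from every $c_j$ and every other $\zeta$, and no bar is repeated at another time.
2. *One pair shares a coordinate.* Say it is $\{\sigma_1,\sigma_2\}$, the other case being symmetric. This equality defines $H$. After renaming, $c=\zeta(\tau_1,\tau_2)$. Again $c$ differs from every $c_j$ and every other $\zeta$, because such an equation involves a coordinate of $\tau_1$ or $\tau_2$. Every other repeated bar also falls under this case, with the same pair sharing a coordinate.

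In both cases the collision is simple, its time is not an integer, and no cell changes slope there. There are finitely many collisions, since each occurs at some $\zeta$. If there is one, then $H$ is not a face constraint, so $f$ is interior to $\mathrm{Fil}_2(\mathcal K)$.

The four orders at a collision form a square. Each pairs $\{\sigma_1,\sigma_2\}$ with $\{\tau_1,\tau_2\}$ by a bijection. Call these $b_1,\dots,b_4$ in cyclic order, starting with a transposition of the $\sigma_i$. Transposing the $\sigma_i$ preserves the death cell of a pair, and transposing the $\tau_i$ preserves its birth cell. Transport around the square therefore acts on death cells as $b_1b_4^{-1}b_3b_2^{-1}$. It exchanges the two pairs exactly when the collision is odd.

Fix short intervals around the collision times, and let $g$ be close to $f$. Outside these intervals the bars of $f^t$ are uniformly separated, so the vines of $g$ follow those of $f$ by Lemma 1. Inside one of them, the order is given by the signs of
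$$\big(g^t(\sigma_1)-g^t(\sigma_2),\ g^t(\tau_1)-g^t(\tau_2)\big).$$
This point moves along a straight line, with a nonzero velocity independent of $g$. The line passes through the origin when $g\in H$, and on opposite sides of it when $g$ is on opposite sides of $H$.

The two resulting routes together make up the square. In case 2 they are joined at their ends by transposing the pair that stays tied, which preserves the bars of $f$. Hence the two routes continue the incoming vines in opposite ways at an odd collision, and in the same way otherwise.

For $g\in H$, and for $f$ in particular, the sweep takes the route of one fixed side at every collision. Indeed, in case 1 there is a single collision, and in case 2 the tie is always broken in the same way. On $H$ and on that side, the matching between $l_j$ and $l_{j+1}$ is therefore that of $f$. On the other side it is changed by $\mu_j(f)$.

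Finally, the bars of each $f^j$ are distinct, so by Lemma 1 they extend to 1-Lipschitz functions of $g$ near $f$. If every $\mu_j(f)$ is the identity, these functions are grouped in the same way for all $g$, and $\mathrm{MMA}_L$ is 1-Lipschitz near $f$. Otherwise, its limit from one side of $H$ has a row that is not a row of $\mathrm{MMA}_L(f)$. □

### A.3 Proofs of Section 3.2

*Proof of Proposition 8.* Put $v=a+\eta Z$ and $Y=X+\eta Z'$. By Lemma 1, some rearrangement of $X$ is within $\eta$ of $T(v)$. The same rearrangement of $Y$ is within $2\eta$. By optimality $\|\theta Y-T(v)\|\le2\eta$, and so $\|\theta X-T(v)\|\le3\eta$. This proves (a).

In (b), Lemma 14 gives $d_{\mathcal C}(T(v),T(a))\le\eta$, hence the bound $4\eta$. Entries matched by $d_{\mathcal C}$ are bars of equal type in the same barcode, so under the separation hypothesis they coincide. For (c), argue in the same way with the bound $3\eta+\sup_{\|v-a\|\le\eta}d_{\mathcal C}(T(v),T(a))$, which tends to zero with $\eta$. □

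The density $\varphi$ is $C^1$ on $\mathbb R$, and $\lambda=-\varphi'/\varphi$ on $(-1,1)$. Under $\varphi$, the variable $\lambda$ has mean $0$ and variance $15\int_{-1}^1z^2\,dz=10$. Integrating the derivative of the density along a segment gives, in any dimension,
$$d_{\mathrm{TV}}(\eta Z,\ y+\eta Z)\le\frac1{2\eta}\,\mathbb E|\langle y,\lambda(Z)\rangle|\le\frac{\sqrt{10}}{2\eta}\|y\|_2. \tag{4}$$

*Proof of Theorem 9.* We first check that the law of $S_\eta(a)$ is unchanged when $X$ is replaced by $\theta_0X$ with $\theta_0\in\Gamma$. Almost surely the entries of $Y$ are distinct, and then $\vartheta(v,\theta_0Y)=\vartheta(v,Y)\theta_0^{-1}$. Since $\theta_0Z'$ has the law of $Z'$, the claim follows.

Let $\gamma=\|a-a'\|$ and $X=T(a)$. By Lemma 1, we may thus generate $S_\eta(a')$ from a rearrangement $X'$ of $T(a')$ with $\|X-X'\|\le\gamma$. Couple the perturbed inputs $v,v'$ maximally. Independently, couple the perturbed arrays $Y,Y'$ maximally. By (4),
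$$\mathbb P(v\ne v')\le\frac{\sqrt{10p}\,\gamma}{2\eta},\qquad\mathbb P(Y\ne Y')\le\frac{\sqrt{10M}\,\gamma}{2\eta}.$$

If $v=v'$ and $Y=Y'$, both outputs use the same $\theta$ and are within $\gamma$ of each other. If only $v=v'$, both are within $3\eta$ of $T(v)$, and so within $6\eta$ of each other. If $v\ne v'$, we use the bound $R$. The expectation is therefore at most
$$\gamma+3\sqrt{10M}\,\gamma+\frac{R\sqrt{10p}}{2\eta}\,\gamma,$$
which implies the claim. □

### A.4 Proofs of Section 3.3

*Proof of Theorem 10.* The map $T$ is semiaffine, so $X$ and $\mathcal L$ are definable. Let $\varphi_\eta$ be the density of $\eta(Z,Z')$. For $\theta\in\Gamma$, $a\in\mathbb R^p$ and an arbitrary array $X$, put
$$q_\theta(a,X)=\int\mathbf 1\{\vartheta(v,Y)=\theta\}\,\varphi_\eta(v-a,\,Y-X)\,dv\,dY.$$
Then
$$\mathcal L_\eta(x)=\sum_{\theta\in\Gamma}q_\theta\big(\Phi(x),X(x)\big)\,F\big(\theta X(x)\big). \tag{5}$$

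Call a function *piecewise polynomial* if it is polynomial on each piece of a finite semiaffine partition. The integrand of $q_\theta$ is piecewise polynomial in $(a,X,v,Y)$, because $\vartheta$ is defined by comparing semiaffine functions.

This property survives integration in a variable $z$ in which the support is bounded. Indeed, each affine function defining the pieces either does not involve $z$, or has a root in $z$ that is affine in the other variables. Fix the signs of the former and the order of these roots. The integral is then a fixed sum of integrals of polynomials between consecutive roots, hence a polynomial. Integrating one variable at a time shows that $q_\theta$ is semialgebraic. By (5), $\mathcal L_\eta$ is definable.

(ii) We may assume $\Lambda,B>0$. The ball is invariant under $\Gamma$, so it contains all the random arrays involved. On it,
$$|F(S)-F(S')|\le\Lambda\min\{d_{\mathcal C}(S,S'),\,B/\Lambda\}.$$
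Apply Theorem 9 with $R=B/\Lambda$.

(i) This follows from (ii), since $X$ is bounded on bounded sets and $F$ is Lipschitz on balls.

(iii) Let $G$ be the set of points near which the chart of $\Psi\Phi(x)$ is constant and the finitely many definable maps $\Phi$, $X$ and $F(\theta X)$ are $C^1$. By o-minimality it is open, dense and of full measure.

Each $q_\theta$ is the convolution of a bounded function with a compactly supported $C^1$ kernel. It is therefore $C^1$, with
$$\nabla q_\theta(a,X)=\eta^{-1}\,\mathbb E\big[\mathbf 1\{\vartheta(a+\eta Z,X+\eta Z')=\theta\}\,\lambda(Z,Z')\big].$$
Differentiating (5) on $G$, and using $\mathbb E\lambda(Z,Z')=0$ to subtract $F(X(x))$, gives $\nabla\mathcal L_\eta=\mathbb E\widehat\nabla$.

Near a point of $G$, the map $X$ is a 1-Lipschitz function of $\Phi$. On a bounded subset of $G$, the quantities $J$, $F(\theta X)$ and $\nabla_x[F(\theta X)]$ are thus uniformly bounded. Since $\lambda$ has finite variance, $\mathbb E\|\widehat\nabla\|^2$ is bounded there.

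Items (iv) and (v) follow from Proposition 8(c) and Theorem 4(a), respectively. □

*Proof of Corollary 11.* Given $x_\nu\in G$ and $\widehat\nabla(x_\nu)$, the point $x_{\nu+1}$ has a density. By induction, all iterates lie in $G$ almost surely. There $y_\nu=\nabla\mathcal L_\eta(x_\nu)$ is a Clarke subgradient. By Theorem 10(iii), the noise $\widehat\nabla(x_\nu)-y_\nu+\xi_\nu$ satisfies the hypotheses of Proposition 2. As $\mathcal L_\eta$ is definable and locally Lipschitz, that proposition applies. □

### A.5 Proofs of Section 4

For $n=2$, condition (1) says in particular that a birth increases by at most $\eta$ from one column to the next. This has the following consequence.

**Lemma 15.** *Suppose that the births of an $\eta$-compatible array lie in fixed intervals separated by gaps larger than $\eta$, and that the number of births in each interval is the same for all columns. Then the births of each row stay in one interval.*

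*Proof.* Number the intervals increasingly. The index cannot increase along a row, and its sum over the rows is the same in every column. □

*Proof of Proposition 12.* (a) Take $h=2$, and let $(s,r)$ run around the boundary of $[-1,1]\times[0,2]$. By (3), the bars on $l_1$ are $(2+s,6)$ and $(2,7+r)$, at distance at least $1$. The two bars on $l_N$ are at distance $\max\{|s|,|r-1|\}=1$.

Suppose the claim fails. Then near each point of the loop, $\mathrm{MMA}_L$ stays within $1/2$ of its value at that point. For close points, an optimal row permutation must match the two rows that start at $(2+s,6)$. The last entry of this row thus moves by at most $1/2$, so it is a continuous choice of a bar on $l_N$.

No such choice exists. Visit the corners $(s,r)=(-1,0),(1,0),(1,2),(-1,2),(-1,0)$ in turn. A continuous choice keeps its death on the sides where $r$ is fixed, and its birth on the sides where $s$ is fixed. By (3), the bar $(1,6)$ becomes successively $(2,6)$, $(2,7)$, $(2,7)$ and $(2,5)$. The loop therefore exchanges the two bars.

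(b) Take $h=2$, $r=0$ and $s\ne0$. By Lemma 15 with $\eta=0$, births are constant along rows, so the compatible grouping is unique. As $s\to0$, the birth corners of both rows tend to $(c_j+2,2)$, the least of which is $(1,2)$.

For $s<0$, the rows have deaths $6$ and $6-c_j$. The supports tend to $[1,7)\times[2,6)$ and $[1,6)\times[2,7)$, of areas $24$ and $25$.

For $s>0$, the rows have deaths $\max\{6,6-c_j\}$ and $\min\{6,6-c_j\}$. In the limit, one support is the union of these two rectangles, of area $29$. The other lies in their intersection, of area $20$. The loss therefore drops by at least $4(w_1+\alpha)$ as $s$ crosses $0$. □

*Proof of Theorem 13.* On the $i$-th copy take $r=0$, $h=h_i=1+i/k$ and $s=s_i\in[-4\eta,4\eta]$. Write $f_s$ for the resulting filtration, so that $\|f_s-f_{s'}\|=\|s-s'\|$.

The intervals $W_i=[h_i-5\eta,h_i+5\eta]$ are at least $1/(2k)>\eta$ apart, and each column of $S(f_s)$ has two births in each of them. By Lemma 15, exactly two rows belong to each $W_i$. By (3), their first deaths are within $\eta$ of $6$ and $7$, and their last deaths are within $\eta$ of $5$ and $6$.

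Define $b\in\{0,1\}^k$ by requiring that the row of $W_i$ whose first death is near $7$ has its last death near $5+b_i$. Let $\mathcal A_b$ be the semiaffine, row-invariant set of all arrays that fit this description with vector $b$.

If $s_i=\pm4\eta$, split $W_i$ into the $\eta$-neighbourhoods of $h_i$ and $h_i+s_i$, which are $2\eta$ apart. By Lemma 15, the row whose first death is near $7$ keeps its birth near $h_i$. By (3),
$$b_i=0\ \text{ if }s_i=-4\eta,\qquad b_i=1\ \text{ if }s_i=4\eta. \tag{6}$$

Distinct sets $\mathcal A_b$ are at distance at least $1/(2k)$. Indeed, a smaller displacement preserves the interval $W_i$ of each row, and the integers nearest to its first and last deaths. For nonempty $A\subseteq\{0,1\}^k$, the function
$$F_A(S)=\max\Big\{0,\ 1-2k\,\mathrm{dist}\Big(S,\bigcup_{b\in A}\mathcal A_b\Big)\Big\}$$
is semiaffine, row-invariant and $2k$-Lipschitz. If $P_s$ denotes the law of $b$, then $\mathbb EF_A(S(f_s))=P_s(A)$.

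Let $C$ be the largest Lipschitz constant of the maps $s\mapsto P_s(A)$. We may assume that $C<\infty$, so that they are differentiable almost everywhere. For $\epsilon\in\{\pm1\}^k$, the derivatives of the $P_s(b)$ in the direction $\epsilon$ sum to zero, and the positive ones sum to at most $C$. Hence
$$\sum_b\Big|\sum_i\epsilon_i\,\partial_iP_s(b)\Big|\le2C.$$

For uniform $\epsilon$, Khinchin's inequality gives $\mathbb E|\langle\epsilon,y\rangle|\ge\|y\|_2/\sqrt2\ge\|y\|_1/\sqrt{2k}$ (Szarek, 1976). Averaging over $\epsilon$, we obtain
$$2C\sqrt{2k}\ \ge\ \sum_i\sum_b|\partial_iP_s(b)|\ \ge\ 2\sum_i\partial_iP_s(b_i=1).$$
By (6), each $\partial_iP_s(b_i=1)$ has mean $1/(8\eta)$ over $[-4\eta,4\eta]^k$. Therefore $C\ge\sqrt k/(8\sqrt2\,\eta)>\sqrt k/(12\eta)$. □
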